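# A Short Proof of Stability and Performance Bounds for Model Predictive Control of Positive Systems on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routing under storage and flow capacities can be modelled as a constrained positive linear system with linear cost. Schurig, Ohlin, Rantzer, Tegling and Findeisen gave a stabilising horizon and a suboptimality estimate for model predictive control of such systems without terminal conditions. They assume positive state weights and optimal value functions bounded by $\gamma$ times the state cost. Their proof invokes general results that rest on the solution of an auxiliary linear program. We prove the same theorem, with the same constants, from one scalar recursion. Under the same assumptions, the recursion shows that every horizon $N>\gamma$ is stabilising, and this condition cannot be improved in terms of $\gamma$ alone. When every vertex has a path to the goal, a valid $\gamma$ is obtained by summing along paths.

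## I. Introduction

We study model predictive control (MPC) without terminal conditions for networks in which a commodity is moved to a goal vertex through buffers and edges of limited capacity. The cost is linear, with positive weights on the states. Schurig et al. [1], building on the solution of the problem without capacities [2], bound the optimal value functions by a multiple $\gamma$ of the state cost. For $\gamma>1$, their main theorem [1, Theorem 2] states that the closed loop with horizon $N\ge2$ is stable whenever

$$
\alpha_N:=1-\frac{(\gamma-1)^N}{\gamma^{N-1}-(\gamma-1)^{N-1}} \tag{1}
$$

is positive. The closed-loop cost is then at most $1/\alpha_N$ times the optimum.

The proof in [1] is a reduction to [3, Proposition 6.18 and Theorem 6.20]. Behind these results is a linear program due to Grüne [4], whose variables are the stage costs along an optimal trajectory and the optimal value at the next state. Formula (1) comes from its solution by Grüne, Pannek, Seehafer and Worthmann [5, Section 5]. There, one eliminates variables, relaxes the program, shows that the remaining constraints are active, and solves the resulting linear system using product identities. That analysis also covers multistep schemes and determines the exact optimum of the program. Neither is needed for the theorem of [1].

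More direct arguments derive geometric decay from the bound on the value function. This idea appears in relaxed dynamic programming [6] and in the MPC analyses [7], [8]. Applied to the tails of an optimal trajectory, it gives a weaker index than (1); see Remark 1. The recent robustness analysis [9] also works with a weaker index. Closest in spirit to the present work is that of Reble and Allgöwer [10], who obtain the continuous-time counterpart of (1) from integral inequalities.

Our contribution is a direct proof that reaches (1) exactly. We take the optimal value at the *next* state and subtract from it, one at a time, the remaining stage costs of the *current* plan. Each subtraction leaves at most $1-1/\gamma$ times the previous amount, and (1) follows by rearranging. The comparison controls are those of [4], and the contraction is a discrete Grönwall argument as in [6]–[8]. Applying it to this particular quantity removes the need for the linear program. The proof uses no external result.

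Combined with the option of leaving the commodity in place, the same recursion lowers the sufficient horizon from roughly $\gamma\ln\gamma$, for large $\gamma$, to $\lfloor\gamma\rfloor+1$. To make the argument complete from the graph data onwards, we also rederive the construction of $\gamma$ in [1], with vertex counts and path sums in place of nonnegative matrix theory.

*Notation:* We write $\mathbb N=\{1,2,\dots\}$, and $\mathbf 1$ for the all-ones vector. Vector inequalities hold entry by entry. Empty sums equal $0$ and empty products equal $1$.

## II. Problem setup

We use the model of [1]. A directed graph has vertices $\mathcal V=\{1,\dots,n\}$, a further goal vertex $g$, and $m$ edges, each starting in $\mathcal V$. The stored amounts $x\in\mathbb R^n_{\ge0}$ and the edge flows $u\in\mathbb R^m_{\ge0}$ obey

$$
x(t+1)=x(t)+Bu(t).
$$

The column of $B$ for an edge $(i,j)$ has $-1$ in row $i$ and, unless $j=g$, $+1$ in row $j$. Its other entries vanish.

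Let $u_i$ collect the flows leaving $i$. Given capacities $\bar x\in\mathbb R^n_{>0}$ and $\bar u\in\mathbb R^m_{>0}$, set $\mathbb X:=\{x\mid 0\le x\le\bar x\}$. A control value $u$ is *admissible* at $x\in\mathbb X$ if

$$
0\le u\le\bar u,\qquad \mathbf 1^\top u_i\le x_i\ \ (i\in\mathcal V),\qquad x+Bu\in\mathbb X. \tag{2}
$$

A control sequence is admissible for an initial state if (2) holds at every step of its trajectory. A feedback law $\mu$ is admissible if $\mu(x)$ is admissible at every $x\in\mathbb X$. The value $u=0$ is always admissible and leaves the state unchanged.

**Example 1** (from [1]). Let $n=5$, with edges from vertex $1$ to $2,4,5$, from vertex $2$ to $3,4,5$, from vertices $4$ and $5$ to $3$, and from vertex $3$ to $g$. Edges leaving $1$ or $2$ have capacity $1/4$. All other edges and all buffers have capacity $1$.

*Optimal Control Problem:* Fix $s\in\mathbb R^n_{>0}$ and $r\in\mathbb R^m_{\ge0}$, and let $\ell(x,u):=s^\top x+r^\top u$. For $N\in\mathbb N\cup\{\infty\}$ and $x(0)=x_0\in\mathbb X$, define

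$$
J_N(x_0,u):=\sum_{t=0}^{N-1}\ell(x(t),u(t)),\qquad V_N(x_0):=\inf_u J_N(x_0,u),
$$

where $u$ ranges over the admissible controls of length $N$. For finite $N$ these form a nonempty compact set, so the infimum is attained. Stage costs are nonnegative and truncation preserves admissibility, hence

$$
s^\top x\le V_N(x)\le V_\infty(x)\qquad(x\in\mathbb X). \tag{3}
$$

For an admissible feedback law $\mu$, we denote by $J^{\rm cl}_\infty(x_0,\mu)$ the sum of all stage costs along the closed-loop trajectory from $x_0$.

## III. Solving the Optimal Control Problem

*Model Predictive Control:* Fix $N\in\mathbb N$. For each $x\in\mathbb X$, choose any optimal control $u^\star$ of length $N$ and put $\mu_N(x):=u^\star(0)$. This feedback law is admissible, so the closed loop is defined for all times. Both theorems below hold for every such choice. They rely on the following bound, which is established in Section IV.

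**Assumption 1.** There is a constant $\gamma$ such that $V_j(x)\le\gamma s^\top x$ for all $j\in\mathbb N$ and $x\in\mathbb X$.

By (3), necessarily $\gamma\ge1$. The next statement is [1, Theorem 2], supplemented by a decay rate. Its horizon formula presupposes $\gamma>1$. The case $\gamma=1$ is included in Theorem 2 below.

**Theorem 1.** *Suppose that Assumption 1 holds with $\gamma>1$, and that*

$$
N>2+\frac{\ln(\gamma-1)}{\ln\gamma-\ln(\gamma-1)}. \tag{4}
$$

*Then $\alpha_N\in(0,1)$, and the MPC closed-loop trajectory from any $x_0\in\mathbb X$ satisfies*

$$
J^{\rm cl}_\infty(x_0,\mu_N)\le\frac{V_\infty(x_0)}{\alpha_N},\qquad
s^\top x(t)\le\gamma\Big(1-\frac{\alpha_N}{\gamma}\Big)^{t}s^\top x_0\quad(t\ge0). \tag{5}
$$

*In particular, the origin is globally exponentially stable, and hence globally asymptotically stable, on $\mathbb X$.*

*Proof.* Put $Q:=(1-1/\gamma)^{N-1}$. Taking logarithms shows that (4) is equivalent to $\gamma Q<1$, which forces $N\ge2$. Formula (1) reads $\alpha_N=(1-\gamma Q)/(1-Q)$, so $\alpha_N\in(0,1)$.

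Fix $x\in\mathbb X$. Let $u^\star$ be the optimal control chosen at $x$, with states $\xi_0=x,\xi_1,\dots,\xi_N$ and stage costs $\ell_0,\dots,\ell_{N-1}$. Define

$$
w_k:=V_N(\xi_1)-\sum_{t=1}^{k-1}\ell_t,\qquad k=1,\dots,N.
$$

Let $1\le k\le N-1$. Starting at $\xi_1$, we may follow $u^\star$ for $k-1$ steps to $\xi_k$ and then act optimally for $N-k+1$ steps. This is an admissible control of length $N$, so

$$
w_k\le V_{N-k+1}(\xi_k)\le\gamma s^\top\xi_k\le\gamma\ell_k. \tag{6}
$$

Consequently,

$$
w_{k+1}=w_k-\ell_k\le(1-1/\gamma)\,w_k. \tag{7}
$$

The factor is nonnegative, so iteration gives $w_N\le Qw_1$. Here $w_1=V_N(\xi_1)$ and $w_N=V_N(\xi_1)-V_N(x)+\ell_0$. Using also $V_N(x)\le\gamma\ell_0$, we obtain

$$
(1-Q)V_N(\xi_1)\le V_N(x)-\ell_0\le(1-Q)V_N(x)-(1-\gamma Q)\ell_0.
$$

Division by $1-Q$ yields

$$
V_N\big(x+B\mu_N(x)\big)\le V_N(x)-\alpha_N\,\ell(x,\mu_N(x)). \tag{8}
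$$

Summing (8) along the closed loop gives $\alpha_NJ^{\rm cl}_\infty(x_0,\mu_N)\le V_N(x_0)\le V_\infty(x_0)$. Moreover, since $\ell_0\ge V_N(x)/\gamma$, the right-hand side of (8) is at most $(1-\alpha_N/\gamma)V_N(x)$. Iterating and using $s^\top x\le V_N(x)\le\gamma s^\top x$ proves the second estimate in (5). As $s>0$, the quantity $s^\top x$ is a weighted $1$-norm of $x\in\mathbb X$, so this estimate is exponential stability. ∎

**Remark 1.** The choice of $w_k$ is what gives the full constant. The usual direct argument contracts the tails $\ell_k+\dots+\ell_{N-1}$ to get $\ell_{N-1}\le\gamma Q\ell_0$, and then uses (6) only for $k=N-1$. This produces the index $1-\gamma(\gamma-1)Q$; cf. [8]. For $N\ge3$, that is strictly smaller than $\alpha_N=1-(\gamma-1)Q/(1-Q)$. Recursion (7) uses (6) for every $k$ and needs no separate estimate of the tails.

The proof has not used the fact that the commodity can wait. Doing so improves the factor in (7) near the end of the horizon.

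**Theorem 2.** *Suppose that Assumption 1 holds and that $N>\gamma$. Set*

$$
R:=\frac1{\lfloor\gamma\rfloor}\Big(1-\frac1\gamma\Big)^{N-\lfloor\gamma\rfloor},\qquad
\beta_N:=\frac{1-\gamma R}{1-R}.
$$

*Then $\beta_N\in(0,1]$, and (5) holds with $\beta_N$ in place of $\alpha_N$. Furthermore, the hypotheses of Theorem 1 imply $N>\gamma$ and $\beta_N\ge\alpha_N$.*

*Proof.* The zero control gives $V_j(x)\le j\,s^\top x$. We may therefore replace $\gamma$ by $\min\{N-k+1,\gamma\}$ in (6) and (7). This gives $w_N\le Pw_1$ with

$$
P:=\prod_{j=2}^N\Big(1-\frac1{\min\{j,\gamma\}}\Big).
$$

For $N>\gamma$, the factors with $j\le\lfloor\gamma\rfloor$ telescope to $1/\lfloor\gamma\rfloor$. Thus $P=R$ and

$$
0\le R\le\gamma R\le\frac{\gamma-1}{\lfloor\gamma\rfloor}<1.
$$

Hence $\beta_N\in(0,1]$, and the rest of the preceding proof applies with $R$ in place of $Q$.

Now assume the hypotheses of Theorem 1. Comparing factors shows $P\le Q<1/\gamma$. If $N\le\gamma$, then $P=1/N\ge1/\gamma$, a contradiction. So $N>\gamma$ and $R\le Q$. Since $z\mapsto(1-\gamma z)/(1-z)$ is nonincreasing on $[0,1)$, we get $\beta_N\ge\alpha_N$. ∎

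**Remark 2.** Horizon-dependent bounds $V_j(x)\le\gamma_js^\top x$ are standard, and $\beta_N$ is the value of the formula in [5, Theorem 5.4] for single-step MPC without terminal weight and $\gamma_j=\min\{j,\gamma\}$. Waiting is also a familiar comparison manoeuvre; cf. the analysis of mobile robots in [11]. Theorem 2 records the consequence for the present class.

**Remark 3.** The condition $N>\gamma$ cannot be weakened in terms of $\gamma$ alone. For any $\gamma\ge1$, take one vertex with one edge to $g$, and let $\bar x=\bar u=s=1$ and $r=\gamma-1$. Sending everything at once costs $\gamma x$, so Assumption 1 holds. Substituting the dynamics gives

$$
J_N(x,u)=Nx+\sum_{t=0}^{N-1}(\gamma-N+t)\,u(t).
$$

For $N\le\gamma$ the zero control is optimal, and for $N<\gamma$ it is the only optimal control. The resulting law $\mu_N\equiv0$ never moves the state.

## IV. Bounding the Optimal Value Functions

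We now establish Assumption 1, supposing that every vertex has a path to $g$. The controller and the results of this section are those of [1, Section IV]. The proofs below work directly on the graph.

A *routing* selects for each $i\in\mathcal V$ one edge $(i,\nu(i))$ such that repeated application of $\nu$ leads from every vertex to $g$. One exists: select at each vertex the first edge of a path to $g$ with the fewest edges. The choice made in [1] is the optimal routing without capacities [2], but optimality is not needed here.

Fix a routing. Let $c_i$ and $\rho_i$ be the capacity and the cost of the edge selected at $i$. Let $\mathcal P(i)\subseteq\mathcal V$ be the set of vertices on the route from $i$, including $i$ and excluding $g$. For $\lambda\in(0,1]^n$, the feedback law $\hat\mu$ sends $\lambda_ix_i$ along the edge selected at $i$ and nothing along other edges. The next state is then

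$$
x_i^+=(1-\lambda_i)x_i+\sum_{j:\,\nu(j)=i}\lambda_jx_j. \tag{9}
$$

**Proposition 1.** *The law $\hat\mu$ is admissible exactly when $\lambda$ belongs to*

$$
L:=\Big\{\lambda\in(0,1]^n\ \Big|\ \sum_{j:\,\nu(j)=i}\lambda_j\bar x_j\le\lambda_i\bar x_i\le c_i\ \text{ for all } i\in\mathcal V\Big\},
$$

*and this set is nonempty.*

*Proof.* No vertex sends more than it holds. The flows and the next state (9) are linear in $x$ with nonnegative coefficients. Their upper bounds therefore hold on all of $\mathbb X$ if and only if they hold at $\bar x$, where they are the inequalities defining $L$.

Let $d_i\in\{1,\dots,n\}$ count the vertices whose route contains $i$. Then $d_i=1+\sum_{j:\,\nu(j)=i}d_j$. Hence $\lambda_i:=\varepsilon d_i/\bar x_i$ defines a point of $L$ for $\varepsilon:=\frac1n\min_i\min\{\bar x_i,c_i\}$. ∎

The cost of $\hat\mu$ is found by summing along the routes.

**Proposition 2.** *For $\lambda\in L$, let*

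$$
\hat p_i:=\sum_{j\in\mathcal P(i)}\Big(\frac{s_j}{\lambda_j}+\rho_j\Big). \tag{10}
$$

*Then $J^{\rm cl}_\infty(x_0,\hat\mu)=\hat p^\top x_0$ for all $x_0\in\mathbb X$, and Assumption 1 holds with $\gamma(\lambda):=\max_i\hat p_i/s_i$.*

*Proof.* With $\hat p_g:=0$, we have $\hat p_i-\hat p_{\nu(i)}=s_i/\lambda_i+\rho_i$. By (9),

$$
\hat p^\top x-\hat p^\top x^+=\sum_{i\in\mathcal V}\lambda_ix_i(\hat p_i-\hat p_{\nu(i)})=\ell(x,\hat\mu(x)).
$$

The first $j$ steps thus cost $\hat p^\top x_0-\hat p^\top x(j)\le\gamma(\lambda)s^\top x_0$, which proves Assumption 1. In particular, $\sum_ts^\top x(t)$ converges. Hence $x(t)\to0$, and the total cost is $\hat p^\top x_0$. ∎

It remains to choose $\lambda$.

**Proposition 3.** *For a fixed routing, $\gamma^\star:=\min_{\lambda\in L}\gamma(\lambda)$ is attained. It is the value of the geometric program that minimises $\gamma$ over $\gamma>0$ and $\lambda\in\mathbb R^n_{>0}$ subject to*

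$$
\lambda_i\le1,\qquad
\frac{\lambda_i\bar x_i}{c_i}\le1,\qquad
\sum_{j:\,\nu(j)=i}\frac{\lambda_j\bar x_j}{\lambda_i\bar x_i}\le1,\qquad
\sum_{j\in\mathcal P(i)}\frac{s_j\lambda_j^{-1}+\rho_j}{\gamma s_i}\le1
$$

*for all $i\in\mathcal V$.*

*Proof.* The constraints say that $\lambda\in L$ and $\gamma\ge\gamma(\lambda)$. After zero terms and empty constraints are discarded, each left-hand side is a sum of products of powers of the variables with positive coefficients. This is the form required of a geometric program [12, Section 4.5].

For attainment, let $\gamma_0$ be any value of $\gamma(\cdot)$ on $L$. By (10), $\gamma(\lambda)\ge1/\lambda_i$ for each $i$. It therefore suffices to minimise the continuous function $\gamma(\cdot)$ over the nonempty compact set $L\cap[1/\gamma_0,1]^n$. ∎

## V. Numerical Example

We return to Example 1 with the costs used in [1]. These are $s^\top=(10,5,1,3,2)$, cost $5$ on the edges $(1,4)$ and $(1,5)$, and cost $1$ on all other edges. The routing is $\nu(1)=2$, $\nu(2)=\nu(4)=\nu(5)=3$ and $\nu(3)=g$.

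The vector $\lambda^\top=(\tfrac14,\tfrac14,1,\tfrac14,\tfrac14)$ lies in $L$. Formula (10) gives $\hat p^\top=(64,23,2,15,11)$, so $\gamma(\lambda)=6.4$. Every point of $L$ has $\lambda_1,\lambda_2\le\frac14$ and $\lambda_3\le1$, and therefore $\hat p_1\ge64$. Thus $\gamma^\star=6.4$, in agreement with [1]. The resulting indices, rounded to three decimals, are as follows.

| $N$ | 7 | 10 | 12 | 16 |
|---|---|---|---|---|
| $\alpha_N$ (Theorem 1) | no guarantee | no guarantee | 0.015 | 0.542 |
| $\beta_N$ (Theorem 2) | 0.116 | 0.502 | 0.654 | 0.830 |

Theorem 1 reproduces the horizons reported in [1]: $12$ for stability and $16$ for a cost within a factor of two of the optimum. Theorem 2 reduces these to $7$ and $10$.

## VI. Conclusions

The stability and performance theorem of [1] follows, with its exact constants, from the scalar recursion (7). Under the same bound on the value functions, including the option to wait shows that every horizon $N>\gamma$ is stabilising. This threshold is sharp over the system class, although a particular network may admit a shorter horizon. For such a network, the guarantee may be improved by finding a smaller $\gamma$, for instance from controllers that split the flow among several outgoing edges.
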